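# JOINT MOMENT RESTRICTION BELOW THE RADEMACHER BOUND: MINIMAX RATES FOR LONGITUDINAL PROXIMAL CAUSAL INFERENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Longitudinal proximal causal inference requires fitting $T$ coupled bridge functions. Neural-PCI fits them with a joint Maximum Moment Restriction (MMR) loss and bounds the excess risk by $\tilde O(\sqrt{p/n})$, where $p$ measures per-stage complexity. The best uniform-convergence arguments improve this to $p/n$ under correct specification. We show that neither rate is optimal for networks with linear heads or for bounded kernel classes. A one-pass estimator that may leave the hypothesis class has excess risk of order

$$\min\Big\{\sqrt{\tfrac pn\big(\alpha+\tfrac{\min(T,p)}n\big)},\ \ n^{-1/2}+(\alpha/n)^{1/3}\Big\},$$

where $\alpha$ bounds the approximation error and $n\gtrsim p\log(nT)$. The result holds for every bounded kernel and needs no ill-posedness condition. At each fixed horizon it is minimax optimal for all $\alpha$. In particular, the optimal rate is $\sqrt p/n$ under correct specification and $\min(\sqrt{p/n},n^{-1/3})$ in the worst case. We also prove that long horizons carry an unavoidable polynomial cost for estimators with linear heads.

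## 1 INTRODUCTION

Proximal causal inference identifies treatment effects under unmeasured confounding through bridge functions, which solve conditional moment equations involving proxy variables (Miao et al., 2018). With time-varying treatments there is one equation per period, and each takes the next bridge as its outcome (Ying et al., 2023).

Neural-PCI (Anonymous, 2027) minimizes the average of the $T$ kernel MMR losses. Its main guarantee, Theorem G.1, bounds the population loss by the approximation error plus a Rademacher complexity of order $\sqrt{p/n}$ plus a term of order $\sqrt{\log T/n}$.

Part of the slack in that bound can be removed by known methods. The MMR loss is a squared norm, and controlling the norm before squaring gives $p/n$ when the class is correctly specified. Pires & Szepesvári (2012) argue this way for noisy linear systems, and Kallus et al. (2021) for single-period bridges. All these analyses estimate the moments of *every* function in the class. We show that finding *one* function with nearly correct moments is polynomially easier.

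**Contributions.**

- (i) For linear heads we give a polynomial-time estimator whose excess risk lies below the uniform-convergence rate (Theorem C.1).
- (ii) We prove a matching lower bound at every fixed horizon and every level of misspecification. We also show that the correctly specified rate must grow with $T$ (Theorem D.1).
- (iii) For general classes we sharpen Theorem G.1 for the original estimator and remove its dependence on $T$ (Theorem B.1). This bound cannot be improved by staying inside the class, or from a Rademacher condition alone (Proposition D.2).
- (iv) We obtain a root-$n$ bound for the counterfactual mean when the treatment bridges lie in the kernel spaces (Corollary C.2).

Table 1: Excess joint MMR risk for linear heads, up to constants.

| | Correct specification | Arbitrary misspecification |
|---|---|---|
| Neural-PCI, Theorem G.1 | $\sqrt{(p+\log T)/n}$ | $\sqrt{(p+\log T)/n}$ |
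| Uniform convergence | $p/n$ | $\sqrt{p/n}$ |
| **This paper, any $T$** | $\min\{\sqrt{p(T\wedge p)}/n,\ n^{-1/2}\}$ | $\min\{\sqrt{p/n},\ n^{-1/3}\}$ |
| **Minimax rate, fixed $T$** | $\sqrt p/n$ | $\min\{\sqrt{p/n},\ n^{-1/3}\}$ |

Section 2 sets up the problem, Section 3 defines the estimator, and Section 4 summarizes the guarantees.

## 2 BRIDGE EQUATIONS AND THE UNIFORM-CONVERGENCE BARRIER

### 2.1 Bridge Functions and the Joint Risk

A trajectory contains treatments $A_t$, proxies $Z_t,W_t$ and covariates $X_t$ for $t=0,\dots,T-1$, followed by an outcome $Y$. Fix a regime $\bar a$, and let $V_t=(\bar A_t,\bar Z_t,\bar X_t)$. Outcome bridges $h_t=h_t(\bar W_t,\bar X_t)$ satisfy

$$\mathbb E[h_{t+1}-h_t\mid V_t]=0\quad\text{on }\{\bar A_t=\bar a_t\},\qquad h_T=Y. \tag{1}$$

Let $k_t$ be a kernel on $V_t$ that includes the regime indicator, and put $\phi_t=k_t(V_t,\cdot)$. The joint MMR risk and the approximation error of a class $\mathcal H$ are

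$$\mathcal L(h)=\frac1T\sum_{t=0}^{T-1}\big\|\mathbb E[(h_{t+1}-h_t)\phi_t]\big\|^2,\qquad \mathcal L^*=\inf_{h\in\mathcal H}\mathcal L(h).$$

The risk $\mathcal L$ is the averaged discrepancy $\frac1T\sum_td^2_{k_t}$ of Theorem G.1.

### 2.2 The Uniform-Convergence Barrier

Consider a single moment $\langle a,\beta\rangle=b$ with unknown $a\in\mathbb R^p$. Estimating $a$ costs squared error $p/n$. Detecting it requires only $\|a\|^2\gtrsim\sqrt p/n$. Between these thresholds the empirical vector is mostly noise, but a large multiple of it can still match the moment. An estimator confined to the class cannot use that multiple.

With many moments, the inflated noise disturbs the other equations, and correcting them creates further noise. The main task is to control this feedback for arbitrary kernels and $T$ coupled stages.

## 3 ONE-PASS JOINT MMR

Suppose the heads are linear: $h_t=\langle\beta_t,\psi^0_t\rangle$, with $\|\beta_t\|\le1$ and known features satisfying $\|\psi^0_t\|^2\le p$. Let $\alpha\in[0,4]$ be a known upper bound on $\mathcal L^*$. Under the normalization of Appendix A, $\alpha=4$ is always valid. Define

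$$\mathcal E(\alpha,\tau)=\min\Big\{\sqrt{\tfrac pn\big(\alpha+\tfrac\tau n\big)},\ \ n^{-1/2}+(\alpha/n)^{1/3}\Big\}. \tag{2}$$

The estimator uses $2n$ trajectories. Doubling $n$ changes (2) by at most a factor of two.

### 3.1 Pilot Sample

On the first $n$ trajectories, compute the empirical second moments $\hat G_t$ of $\psi_t^0$ and $\hat\Sigma_t$ of $\phi_t$. Set $\hat\Sigma=\bigoplus_t\hat\Sigma_t$ and $\psi_t=\{8(\hat G_t+I)\}^{-1/2}\psi^0_t$. From now on, coefficients refer to $\psi_t$. With $\psi_T=0$, each trajectory defines

$$N\beta=\big((\langle\psi_t,\beta_t\rangle-\langle\psi_{t+1},\beta_{t+1}\rangle)\phi_t\big)_{t<T},\qquad \mathbf y=(0,\dots,0,Y\phi_{T-1}).$$

Given the pilot, let $B=\mathbb EN$ and $b=\mathbb E\mathbf y$. Then $T\mathcal L=\|b-B\beta\|^2$.

### 3.2 Primal–Dual Recursion

Start from $\beta^0=0$ and $\rho^0=0$, and process the other $n$ trajectories once each:

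$$\beta^i=\beta^{i-1}+\tfrac1nN_i^*\Lambda^{-1}\rho^{i-1},\qquad \rho^i=\rho^{i-1}+\tfrac1n(\mathbf y_i-N_i\beta^{i-1}). \tag{3}$$

Let $\bar\beta=\frac1n\sum_{i=0}^{n-1}\beta^i$. Output $\hat h_t=\langle\bar\beta_t,\psi_t\rangle$ if $\|\bar\beta\|^2\le nT$, and zero otherwise. The iterates are never projected onto $\mathcal H$, and every step can be computed from Gram matrices.

### 3.3 Choice of Preconditioner

Let $C_0$ be a large universal constant.

- **Square-root choice.** If $\alpha\le p/n$ and $\mathcal E(\alpha,T)<\mathcal E(\alpha,p)$, take $\Lambda=(\frac{ap}n\hat\Sigma+a^2I)^{1/2}$ with $a=\alpha+C_0/n$.
- **Scalar choice.** Otherwise take $\Lambda=\lambda I$ with $\lambda=C_0\,\mathcal E(\alpha,p)$.

## 4 THEORETICAL GUARANTEES

**Notation.** The letters $C$ and $c$ denote positive universal constants, and $T\wedge p=\min(T,p)$. Appendices A–D give the conditions, statements and proofs.

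**Finding 1: For general classes, joint MMR attains a faster, horizon-free rate.** Its excess risk is at most $C\sqrt{\frac pn(\mathcal L^*+\frac pn)}$. A Rademacher condition alone permits nothing better.

**Finding 2: Linear heads allow rates below uniform convergence.** For $n\ge Cp\log(2nT)$, the estimator of Section 3 satisfies

$$\mathbb E\,\mathcal L(\hat h)\le\mathcal L^*+C\,\mathcal E(\alpha,T\wedge p).$$

When $p$ is within logarithmic factors of $n$, uniform convergence gives at best logarithmic decay. This bound still gives $n^{-1/2}$ under correct specification and $n^{-1/3}$ in general.

**Finding 3: The rate is optimal at fixed horizon, and the horizon has a real cost.** For $\alpha\le4/T^2$ and $n\ge CpT^3\log(2nT)$, every estimator with linear heads has worst-case excess risk at least

$$c\,\mathcal E\big(\alpha,\sqrt{T\wedge p}\,\big).$$

In this range the two bounds agree up to universal constants whenever $\alpha\ge T/n$. At fixed $T$ they agree for all $\alpha\in[0,4]$, because the minimax risk is nondecreasing in $\alpha$. For $\alpha=0$ and $T\le p$, the minimax risk lies between $\sqrt p\,T^{1/4}/n$ and $\sqrt p\,T^{1/2}/n$.

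## 5 CONCLUSION

Rademacher complexity describes what minimizing the joint MMR loss over a class can achieve. For linear heads it overstates the difficulty of the problem, whose rate at fixed horizon is (2). The exact power of $T$ under correct specification remains open.

---

The appendices cover regularity conditions (A), general classes (B), the one-pass estimator (C), lower bounds (D), related work (E) and limitations (F).

## A REGULARITY CONDITIONS

Hilbert spaces are separable, suprema are assumed measurable, and $p\ge1$. We write $\|\cdot\|_F$ for the Hilbert–Schmidt norm. The Rademacher complexity over trajectories $O_i$ is $\mathfrak R_n(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_i\epsilon_if(O_i)$.

**Condition 1 (Sampling and boundedness).** Trajectories are i.i.d., $|Y|\le1$, $k_t(v,v)\le1$, and $|h_t|\le1$ for all $h\in\mathcal H$.

**Condition 2 (Per-stage complexity).** For every $t$, $\mathfrak R_n(\{h_{t+1}-h_t:h\in\mathcal H\})\le\sqrt{p/n}$.

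**Condition 3 (Linear heads).** There are known Hilbert-valued features $\psi_t^0(\bar W_t,\bar X_t)$ with $\|\psi^0_t\|^2\le p$ such that every $h\in\mathcal H$ has $h_t=\langle\beta_t,\psi^0_t\rangle$ with $\|\beta_t\|\le1$.

After rescaling, Conditions 1 and 2 follow from the hypotheses of Theorem G.1. Condition 3 implies Condition 2 with $4p$ in place of $p$. It covers subsets of a radius-$\sqrt p$ ball in the RKHS of a kernel bounded by one.

Condition 3 also holds whenever each head is bounded by one and lies in a space of dimension at most $p$, as with linear heads on a fixed encoder. Indeed, John's theorem gives a Euclidean norm on that space with $|h|\le\|h\|_\infty\le\sqrt p\,|h|$, and an orthonormal basis serves as $\psi^0_t$.

## B JOINT MMR FOR GENERAL CLASSES

**Theorem B.1 (Horizon-free bound).** *Assume Conditions 1 and 2. Let $\hat h$ minimize over $\mathcal H$ the V-statistic $\hat{\mathcal L}$ plus a penalty with values in $[0,\Omega]$. With probability at least $1-\delta$,*

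$$\sqrt{\mathcal L(\hat h)}\le\sqrt{\mathcal L^*+\Omega}+28\sqrt{p/n}+2\sqrt{8\log(1/\delta)/n}.$$

*Proof.* Let $r_t=h_{t+1}-h_t$ and $g_h=T^{-1/2}(r_t\phi_t)_t$. Then $\|g_h\|\le2$, $\mathcal L(h)=\|\mathbb Pg_h\|^2$ and $\hat{\mathcal L}(h)=\|\mathbb P_ng_h\|^2$. Put $D=\sup_h\|(\mathbb P_n-\mathbb P)g_h\|$. Optimality gives $\hat{\mathcal L}(\hat h)\le(\sqrt{\mathcal L^*}+D)^2+\Omega$, so

$$\sqrt{\mathcal L(\hat h)}\le\sqrt{\mathcal L^*+\Omega}+2D.$$

We have $D^2\le\frac1T\sum_tD_t^2$, where $D_t=\sup(\mathbb P_n-\mathbb P)(r_tf)$ over $h\in\mathcal H$ and $f$ in the unit ball of $k_t$. Write $4r_tf=(r_t+f)^2-(r_t-f)^2$. Since $|r_t\pm f|\le3$, symmetrization and contraction give $\mathbb ED_t\le6(\sqrt{p/n}+n^{-1/2})$.

Changing one trajectory changes $D$ and each $D_t$ by at most $4/n$. Efron–Stein gives $\operatorname{Var}D_t\le4/n$, hence $\mathbb ED\le14\sqrt{p/n}$. McDiarmid's inequality, applied once to $D$, finishes the proof. ∎

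## C ERROR BOUND FOR THE ONE-PASS ESTIMATOR

**Theorem C.1 (Excess risk for linear heads).** *Assume Conditions 1 and 3, $\mathcal L^*\le\alpha$, and $n\ge Cp\log(2nT)$. The estimator of Section 3 satisfies*

$$\mathbb E\,\mathcal L(\hat h)\le\mathcal L^*+C\,\mathcal E(\alpha,T\wedge p).$$

**Corollary C.2 (Counterfactual mean).** *Suppose also that there are treatment bridges $Q_t=\langle q_t,\phi_t\rangle$. That is, with $Q_{-1}=1$, suppose that $\mathbb E[(Q_t-Q_{t-1})f(\bar W_t,\bar X_t)]=0$ for all bounded $f$ and that $\theta^a=\mathbb E[YQ_{T-1}]$. Let $\hat\theta$ average $\hat h_0$ over $n$ fresh trajectories. Then*

$$\mathbb E(\hat\theta-\theta^a)^2\le CT\Big(1+\sum_t\|q_t\|^2\Big)\big\{\alpha+\mathcal E(\alpha,T\wedge p)\big\}.$$

For $\alpha=0$, fixed $T$ and bounded $\|q_t\|$, the error is of order $p^{1/4}n^{-1/2}$. Corollary G.4 of Neural-PCI states $n^{-1/4}$ under a different hypothesis, bounded ill-posedness.

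### C.1 Two Lemmas

**Lemma C.3 (Pilot event).** *With probability at least $1-n^{-3}$ over the pilot, every $h\in\mathcal H$ has coefficients with $\|\beta\|^2\le16T$, and for every deterministic $u$,*

$$\mathbb EN^*N\preceq I,\qquad \mathbb ENN^*\preceq p\hat\Sigma+I,\qquad \mathbb ENN^*\preceq pI,\qquad \mathbb E\|BN^*u\|^2\le\|u\|^2. \tag{4}$$

*Proof.* We use the following inequality of Hsu et al. (2012). Let $X_i$ be i.i.d. centered symmetric matrices with $\lambda_{\max}(X_i)\le\bar b$, $\|\mathbb EX_i^2\|\le\sigma^2$ and $\operatorname{tr}\mathbb EX_i^2\le\sigma^2\bar k$. Then

$$\Pr\Big[\lambda_{\max}\big(\tfrac1n\textstyle\sum_iX_i\big)>\sqrt{2\sigma^2s/n}+\bar bs/(3n)\Big]\le\bar k\,s/(e^s-s-1).$$

It extends to Hilbert spaces by compressing to increasing finite-dimensional subspaces.

Let $v$ be $\psi^0_t$ or $\sqrt p\,\phi_t$. Put $G=\mathbb E\,v\otimes v$ and $w=(G+I)^{-1/2}v$. Apply the inequality to $\mathbb E\,w\otimes w-w\otimes w$, with $\bar b=\sigma^2=\bar k=p$ and $s$ a multiple of $\log(2nT)$. With the stated probability, $G+I\preceq2(\hat G+I)$ for all $2T$ choices of $v$.

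On this event $\mathbb E\,\psi_t\otimes\psi_t\preceq I/4$, which gives the first bound in (4). The new coefficient of $h_t$ has squared norm at most $8(\mathbb P_nh_t^2+1)\le16$. Next, with $\phi_{-1}=0$,

$$(N^*u)_t=\psi_t\big(\langle\phi_t,u_t\rangle-\langle\phi_{t-1},u_{t-1}\rangle\big),\qquad\|\psi_t\|^2\le p/8.$$

Thus $\mathbb ENN^*\preceq\frac p2\bigoplus_t\mathbb E\,\phi_t\otimes\phi_t$, which gives the second and third bounds.

Finally, the blocks $B_t^+=\mathbb E\,\phi_t\otimes\psi_t$ and $B_t^-=\mathbb E\,\phi_{t-1}\otimes\psi_t$ satisfy $\|B_t^\pm\|_F^2\le1/4$, by Cauchy–Schwarz in each coordinate of $\phi$. Hence $\mathbb E\|B_t^\pm\psi_t\|^2\le1/16$, and

$$\mathbb E\|BN^*u\|^2\le\tfrac14\sum_t(\|u_t\|+\|u_{t-1}\|)^2\le\|u\|^2.\qquad∎$$

The next lemma is what replaces $p$ by $\sqrt p$.

**Lemma C.4 (Hilbert–Schmidt contraction).** *Suppose $\mathbb EN^*N\preceq I$ and $\mathbb ENN^*\preceq S$, with $S$ invertible. For self-adjoint $H$,*

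$$\|S^{-1/4}\,\mathbb E[NHN^*]\,S^{-1/4}\|_F\le\|H\|_F.$$

*Proof.* Put $X=\mathbb E[NHN^*]$. For every Hilbert–Schmidt operator $V$, Cauchy–Schwarz gives

$$|\operatorname{tr}(S^{-1/2}VX)|=\big|\mathbb E\operatorname{tr}\big((N^*S^{-1/2}V)(NH)\big)\big|\le\|V\|_F\|H\|_F.$$

So $\|XS^{-1/2}\|_F\le\|H\|_F$. Now use $\|S^{-1/4}XS^{-1/4}\|_F^2=\operatorname{tr}\big((XS^{-1/2})^2\big)\le\|XS^{-1/2}\|_F^2$. ∎

### C.2 Proof of Theorem C.1

Steps 1–4 condition on a pilot for which Lemma C.3 holds. Whenever we absorb a term into the left side of an inequality, its constant does not depend on $C_0$.

**Step 1: Mean and noise.** Put $u^i=\Lambda^{-1/2}\rho^i$, $z^i=(\beta^i,u^i)$ and $\tilde B=\Lambda^{-1/2}B$. Define the skew-adjoint operator $\mathsf J(\beta,u)=(\tilde B^*u,-\tilde B\beta)$, and let $F=I+\mathsf J/n$.

Since $\|B\|\le1$ and $\Lambda\succeq I/n$, we have $\|F\|^2\le1+1/n$. Hence $\|F^k\|^2\le e$ for $k\le n$. Recursion (3) reads

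$$z^i=Fz^{i-1}+\tfrac1n(0,\Lambda^{-1/2}b)+\tfrac1n(\xi^i,\Lambda^{-1/2}\zeta^i),$$

with martingale differences

$$\xi^i=(N_i-B)^*\Lambda^{-1/2}u^{i-1},\qquad\zeta^i=\mathbf y_i-b-(N_i-B)\beta^{i-1}.$$

Therefore

$$z^i-\mathbb Ez^i=\frac1n\sum_{j\le i}F^{i-j}(\xi^j,\Lambda^{-1/2}\zeta^j),\qquad b-B\bar\beta=\rho^n-\frac1n\sum_{i\le n}\zeta^i. \tag{5}$$

Let $\Gamma_i=\operatorname{Cov}(z^i)$, $v=\max_i\operatorname{tr}\Gamma_i$ and $M=1+\max_i\|\mathbb Ez^i\|^2$. These are finite because the data are bounded.

For the coefficients $\beta^\circ$ of any $h\in\mathcal H$, the sequence $\mathbb Ez^i-(\beta^\circ,0)$ evolves by $F$ with forcing $\frac1n(0,\Lambda^{-1/2}(b-B\beta^\circ))$. Together with (4), this gives

$$M\le CT(1+\alpha\|\Lambda^{-1}\|),\qquad\mathbb E\|\zeta^i\|^2\le2(M+v),\qquad\mathbb E\|\bar\beta\|^2\le M+v. \tag{6}$$

**Step 2: The square-root choice.** Here $\Lambda\succeq aI$, so $M\le CT$. Put $\delta=(na)^{-1/2}\le C_0^{-1/2}$ and

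$$\Phi(H)=\Lambda^{-1/2}\,\mathbb E[NHN^*]\,\Lambda^{-1/2}.$$

Apply Lemma C.4 with $S=(n/a)\Lambda^2\succeq p\hat\Sigma+I$. It shows that $\Phi$, and hence its adjoint $\Phi^*$, has norm at most $\sqrt{n/a}=n\delta$ on self-adjoint Hilbert–Schmidt operators.

Let $H_i=\mathbb E\,\beta^i\otimes\beta^i$, $U_i=\mathbb E\,u^i\otimes u^i$ and $g=\max_i\|\Gamma_i\|_F$. Both $\|H_i\|_F$ and $\|U_i\|_F$ are at most $M+g$. The covariance of $(\xi^i,\Lambda^{-1/2}\zeta^i)$ is dominated by

$$2\operatorname{diag}\Big(\Phi^*(U_{i-1}),\ \ 2\Phi(H_{i-1})+2\Lambda^{-1/2}\,\mathbb E[\mathbf y\otimes\mathbf y]\,\Lambda^{-1/2}\Big).$$

By (5),

$$g\le\tfrac Cn\{n\delta(M+g)+1/a\}\le C\delta(M+g).$$

For large $C_0$ this gives $g\le C\delta T$.

Let $\Lambda_0=(ap\hat\Sigma/n)^{1/2}$ and $\varepsilon=\sqrt{ap/n}+\sqrt{pT}/n$. Since $\|\hat\Sigma\|\le1$ and $\operatorname{tr}\hat\Sigma\le T$,

$$\operatorname{tr}(\Lambda_0U_i)\le\|\Lambda_0\|M+\|\Lambda_0\|_F\,g\le CT\varepsilon.$$

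Also $\Lambda^{-1}(p\hat\Sigma+I)\preceq(n\Lambda_0+I)/a$, so $\mathbb E\|\xi^i\|^2\le(CnT\varepsilon+M+v)/a$. Taking traces in (5) yields $v\le CT\varepsilon/a+C\delta^2(M+v)$, and hence

$$a(M+v)\le CT(a+\varepsilon).$$

Now use $\Lambda\preceq\Lambda_0+aI$, the bound $1/n\le a$, and the second identity in (5):

$$\mathbb E\|b-B\bar\beta\|^2\le2\operatorname{tr}(\Lambda U_n)+4(M+v)/n\le CT(a+\varepsilon).$$

This choice is made only when $\alpha\le p/n$, $T<p$, and the first term of (2) attains $\mathcal E(\alpha,T)$. In that case $a+\varepsilon\le C\mathcal E(\alpha,T\wedge p)$.

**Step 3: The scalar choice, bias.** Expanding $\frac1n\sum_{k<n}F^k$ gives $\mathbb E\rho^n=f\big((BB^*/\lambda)^{1/2}\big)b$, where

$$f(x)=\frac{\operatorname{Im}(1+\mathrm ix/n)^n}{x}=\sum_{j\ge0}(-1)^j\binom n{2j+1}\frac{x^{2j}}{n^{2j+1}}.$$

For $0\le x\le2$ and $n\ge4$, the terms decrease in size. The second has size at least $x^2/16$, and the third is at most one fifth of the second. So $0\le f(x)\le1-x^2/20$. For $2\le x\le\sqrt n$, we have $f(x)^2\le e/x^2$.

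In both cases $f(x)^2\le(1+x^2/10)^{-1}$. Therefore

$$\|\mathbb E\rho^n\|^2\le\Big\langle b,\Big(I+\frac{BB^*}{10\lambda}\Big)^{-1}b\Big\rangle=\min_\beta\big\{\|b-B\beta\|^2+10\lambda\|\beta\|^2\big\}\le T(\mathcal L^*+160\lambda).$$

**Step 4: The scalar choice, variance.** The sample-size condition gives $\lambda\le1$ and $p\le n$. Put $\kappa=\min(p,1/\lambda)/(n\lambda)$. Whichever term of (2) defines $\lambda$,

$$\kappa\le1/C_0,\qquad\kappa\alpha\le\lambda,\qquad\frac1{n\lambda}\le\kappa,\qquad\frac p{n^2\lambda^2}\le\kappa. \tag{7}$$

Let $w=\max_i\operatorname{tr}\operatorname{Cov}(u^i)$. By (4),

$$\mathbb E\|\xi^i\|^2\le\frac p\lambda(M+w),\qquad\mathbb E\|\tilde B\xi^i\|^2\le\frac1{\lambda^2}(M+w).$$

From (5), $v\le\frac C{n\lambda}\{p(M+w)+M+v\}$. Absorbing $v$ and using (7),

$$\frac{M+v}{n\lambda}\le C\kappa(M+w). \tag{8}$$

Noise in $\beta$ reaches $u$ only through $\tilde B$, because

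$$F^k(\xi,0)=(\xi,0)+\frac1n\sum_{l<k}F^l(0,-\tilde B\xi).$$

So the $u$-component of $F^k(\xi,0)$ has squared norm at most $e\min(\|\xi\|^2,\|\tilde B\xi\|^2)$. Equations (5), (6) and (8) then give $w\le C\kappa(M+w)$, and hence $w\le C\kappa M$.

The total variance of $b-B\bar\beta$ is thus at most

$$2\lambda w+4(M+v)/n\le C\lambda\kappa M\le CT\kappa(\lambda+\alpha)\le CT\lambda.$$

Its mean is $\mathbb E\rho^n$, so Step 3 gives $\mathbb E\|b-B\bar\beta\|^2\le T(\mathcal L^*+C\lambda)$. Whenever this choice is made, $\mathcal E(\alpha,p)\le\sqrt2\,\mathcal E(\alpha,T\wedge p)$.

**Step 5: Truncation and pilot failure.** Write $\mathcal E=\mathcal E(\alpha,T\wedge p)$, and note that $\mathcal E\ge1/n$. Steps 2 and 4 also show that $\mathbb E\|\bar\beta\|^2\le M+v\le CnT\mathcal E$. Truncation therefore has probability at most $C\mathcal E$, and the zero output has risk at most one.

For every pilot, $\|N\|^2\le p/2$, so $\mathcal L(\hat h)\le2+pn\le3n^2$. Pilot failure contributes at most $3/n$. ∎

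### C.3 Proof of Corollary C.2

The treatment bridge equations telescope to

$$\theta^a-\mathbb P\hat h_0=\sum_t\big\langle q_t,\mathbb P[(\hat h_{t+1}-\hat h_t)\phi_t]\big\rangle.$$

The squared bias is therefore at most $T\mathcal L(\hat h)\sum_t\|q_t\|^2$. The sampling variance is at most $\mathbb P\hat h_0^2/n$. On the pilot event its mean is at most $CT\mathcal E$, by Step 5. Off that event it is at most $pT$, which contributes at most $pT/n^3$. ∎

## D MINIMAX LOWER BOUNDS

The *worst-case excess risk* of an estimator is the supremum of $\mathbb E\mathcal L(\hat h)-\mathcal L^*$ over laws satisfying Condition 1 and $\mathcal L^*\le\alpha$.

**Theorem D.1 (Linear heads).** *Let $p\ge3$, $0\le\alpha\le4/T^2$ and $n\ge CpT^3\log(2nT)$. There are kernels and a class satisfying Conditions 1 and 3 with the following property. Every estimator whose heads lie in the linear spans of the class, with arbitrarily large weights, has worst-case excess risk at least*

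$$c\,\mathcal E\big(\alpha,\sqrt{T\wedge p}\,\big).$$

*For $T=1$ this holds for every estimator.*

**Proposition D.2 (Both ingredients are necessary).** *Let $T=1$, $\alpha\in[0,4]$ and $2\le p\le n$. The worst-case excess risk is at least $c\sqrt{\frac pn(\alpha+\frac pn)}$ in each of these cases:*

*(a) for some class satisfying Conditions 1 and 3, and every estimator with values in that class;*

*(b) if $p\ge C\log n$, for some class satisfying Conditions 1 and 2, and every estimator.*

### D.1 Two Facts About Coins

A *coin* is a $\pm1$-valued random variable. Suppose a coin with mean $\mu\xi$ is flipped $\bar n$ times, where $\xi$ is a fair sign and $\mu\le1/2$. If the flips sum to $D$, the posterior mean of $\xi$ is $\hat\xi=\tanh(D\operatorname{artanh}\mu)$. Hence

$$\mathbb E\hat\xi^2\le\min\{1,\ 4\mu^2(\bar n+\bar n^2\mu^2)\}\le8\bar n\mu^2. \tag{9}$$

The second fact says that, at the detection threshold, no weights can match a prescribed moment.

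**Lemma D.3.** *Let $\bar nx^2=K^{-1/2}$ and $\nu_\vartheta=\tanh(\vartheta x)$. Draw $\vartheta$ uniformly from $\{1,2\}$, and let $a_1,\dots,a_K$ be $\nu_\vartheta$ times independent fair signs. For each $l$, observe $\bar n$ flips of a coin with mean $a_l$. Then*

$$w^0=\inf_{\gamma\in\mathbb R^K}\mathbb E\big[(1-\langle a,\gamma\rangle)^2\mid\text{data}\big]$$

*satisfies $w^0\le1$ and $\mathbb E[1/w^0]\le C$.*

*Proof.* Taking $\gamma=0$ gives $w^0\le1$. Let $D_l$ be the flip sums, $t_{\vartheta l}=\tanh(\vartheta xD_l)$, and $\pi_\vartheta$ the posterior probability of $\vartheta$. Given $\vartheta$ and the data, $\langle a,\gamma\rangle$ has mean and variance

$$m_\vartheta=\nu_\vartheta\sum_l\gamma_lt_{\vartheta l},\qquad v_\vartheta=\nu_\vartheta^2\sum_l\gamma_l^2(1-t_{\vartheta l}^2).$$

Put $\varrho=2\nu_2/\nu_1\in[2,4]$ and $\Psi=\sum_l\sinh^4(xD_l)$. We have $|2t_{1l}-t_{2l}|\le2|t_{1l}|^3$ and $t_{1l}^6/(1-t_{1l}^2)\le\sinh^4(xD_l)$. Cauchy–Schwarz gives $(\varrho m_1-m_2)^2\le16v_1\Psi$. Consequently

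$$1\le\varrho-1\le4|1-m_1|+|1-m_2|+4\sqrt{v_1\Psi}.$$

The posterior risk is at least $\pi_1\{(1-m_1)^2+v_1\}+\pi_2(1-m_2)^2$. A second use of Cauchy–Schwarz yields

$$1/w^0\le16(1+\Psi)(1/\pi_1+1/\pi_2).$$

Let $\mathbb E_0$ and the norms below refer to fair flips. The likelihood ratios are $L_\vartheta=\prod_le_\vartheta(D_l)$, where

$$e_\vartheta(D)=\frac{\cosh(\vartheta xD)}{\cosh^{\bar n}(\vartheta x)}\ge e^{-2}.$$

Then

$$\mathbb E\frac{1+\Psi}{\pi_\vartheta}=\mathbb E_0\frac{(1+\Psi)(L_1+L_2)^2}{2L_\vartheta}\le\|1+\Psi\|_2\sum_{\vartheta'}\big(\mathbb E_0L_{\vartheta'}^4L_\vartheta^{-2}\big)^{1/2}.$$

Each $xD_l$ is sub-Gaussian with variance proxy $K^{-1/2}\le1$. So $\|\sinh^4(xD_l)\|_2\le C/K$ and $\|e_\vartheta-1\|_4\le CK^{-1/2}$. In particular, $\|\Psi\|_2\le C$.

For $s\ge0$ and $t\ge e^{-2}$,

$$s^4t^{-2}\le1+4(s-1)-2(t-1)+C\{(s-1)^2+(s-1)^4+(t-1)^2\}.$$

This follows from Taylor's theorem near $(1,1)$ and from comparing growth elsewhere. Since $\mathbb E_0e_\vartheta=1$, it gives $\mathbb E_0L_{\vartheta'}^4L_\vartheta^{-2}\le(1+C/K)^K\le e^C$. ∎

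### D.2 Proof of Theorem D.1

We have $\mathcal E(\alpha,\tau)\le\mathcal E(\alpha,0)+\sqrt{p\tau}/n$. It therefore suffices to build a misspecified family (M) with excess risk at least $c\,\mathcal E(\alpha,0)$, and a realizable family (R) with risk at least $c\sqrt p\,(T\wedge p)^{1/4}/n$.

**Step 1: Construction.** Let $d_0=\lfloor(p-1)/2\rfloor\ge p/5$, and let $d\le d_0$. The proxy $W_t$ consists of a cell $J\in[d]$ and three signs $\omega_t^1,\omega_t^2,\omega_t^3$. The class is

$$h_t=\tfrac13\big(c_t\omega^1_t+\beta_{t,J}\,\omega^2_t+\gamma_{t,J}\,\omega^3_t\big),$$

with all coefficients in $[-1,1]$. Each head has dimension $2d+1\le p$, so Condition 3 holds.

Each unit independently draws a uniform type in $\{1,2,3,4\}$, a uniform cell $J$, and fair signs $\sigma,\sigma_0,\dots,\sigma_{T-1}$. Given $J$, it draws independent coins $\chi$ and $\chi'$ with means $\mu\xi_J$ and $y$. The unknown $\xi$ has the uniform prior on $\{\pm1\}^d$.

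| Type | Specified variables | Feature $\phi_t$ |
|---|---|---|
| 1 | $\omega^1_t=\sigma$, $\ Y=\sigma/3$ | $\sigma$ |
| 2 | $\omega^2_t=\sigma$ | $0$ in (M); $\ \sigma e_J\mathbf 1\{t<T-1\}$ in (R) |
| 3 | $\omega^1_t=\sigma_t\chi'$, $\ \omega^2_t=-\sigma_t\chi$ | $\sigma_t$ |
| 4 in (M) | $\omega^2_t=\sigma_t$ | $s\sqrt d\,\sigma_te_J$ |
| 4 in (R) | $\omega^2_t=\sigma_t\chi''_k$, $\ \omega^3_t=-\sigma_t\chi_k$ | $\sigma_te_r$ |

Here $e_j$ are basis vectors, and different types use orthogonal feature spaces. Unspecified signs are independent and fair, and $Y=0$ outside type 1. The instrument $Z_0$ records the type, the signs $\sigma,\sigma_t$, and the label ($J$ or $r$) if one appears in the feature. All units follow the regime, except that type 2 leaves it at the last step.

In (R), set $K=T\wedge d_0$, $m=\lfloor d_0/K\rfloor$ and $d=Km$. Write $J=(l,r)\in\mathbb Z_K\times[m]$ and $k=t\bmod K$. Each $j\in\mathbb Z_K\times[m]$ receives an independent vector $a_j$ from the prior of Lemma D.3, with $\bar n=\lceil2n/d\rceil$. Given $J$, the coins $\chi_k$ and $\chi_k''$ are independent, with means $a_{(k,r),l}$ and $K\nu_1\mathbf 1\{l=k\}$.

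Let an overline denote the average over cells, and set $c_T=1$. Direct calculation gives

$$144\,\mathcal L=\frac1T\sum_t\Big\{(c_{t+1}-c_t)^2+(yc_t-\mu\,\overline{\xi\beta_t})^2\Big\}+\Pi. \tag{10}$$

In (M), $\Pi=\frac1T\sum_ts^2\,\overline{\beta_t^2}$. In (R),

$$\Pi=\frac1{Td}\sum_{t<T-1}\overline{(\beta_{t+1}-\beta_t)^2}+\frac1{Td^2}\sum_{t,r}\Big(K\nu_1\beta_{t,(k,r)}-\sum_la_{(k,r),l}\,\gamma_{t,(l,r)}\Big)^2. \tag{11}$$

By Chernoff's bound, every cell contains at most $\bar n=\lceil2n/d\rceil$ units with probability at least $1-n^{-2}$. This event does not depend on the parameters. On it, the sample can be simulated from $\bar n$ flips of each unknown coin in each cell, so we may take those flips as the data. Off it, the excess risk is at least $-\mathcal L^*$. The resulting correction vanishes in (R) and is negligible against $\mathcal E(\alpha,0)$ in (M).

**Step 2: A posterior bound.** Define

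$$g(x)=\min_{c:\,c_T=1}\frac1T\sum_{t<T}\{(c_{t+1}-c_t)^2+xc_t^2\}.$$

Clipping shows that the minimizer lies in $[0,1]^T$. Since $g(x)\le x$, it satisfies $1-c_t\le T\sqrt x$. Hence, for $0\le x'\le x\le1/(4T^2)$,

$$\tfrac14(x-x')\le g(x)-g(x')\le x-x'. \tag{12}$$

Suppose there are data-dependent weights $w_j>0$ such that, for all coefficients,

$$\mathbb E[\Pi\mid\text{data}]\ge\frac1T\sum_t\overline{w\beta_t^2}. \tag{13}$$

Put $\Delta=\mu^2\,\overline{\hat\xi^2/w}$. Cauchy–Schwarz gives

$$(yc_t-\mu\,\overline{\hat\xi\beta_t})^2+\overline{w\beta_t^2}\ge y^2c_t^2/(1+\Delta).$$

If $y\le1/(2T)$, then Jensen's inequality, (10) and (12) imply

$$144\,\mathbb E\mathcal L(\hat h)\ge\mathbb E\,g\Big(\frac{y^2}{1+\Delta}\Big)\ge g(y^2)-y^2\,\mathbb E\Delta. \tag{14}$$

**Step 3: The misspecified family.** Assume $\alpha>0$. Let $\alpha'=\alpha/64$ and $\varepsilon=c_1\mathcal E(\alpha',0)$, with $c_1$ small. Define the parameters by

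$$y=\mu+\sqrt{\alpha'},\qquad y\mu=\varepsilon,\qquad s^2=\tfrac14\min(\alpha',\varepsilon),\qquad d=\min(d_0,\lfloor s^{-2}\rfloor).$$

Then $y\le1/(2T)$, $s\sqrt d\le1$ and $ds^2\ge\min(ps^2/5,1/2)$.

Taking $\beta_t=c_t\xi$ shows that $144\mathcal L^*\le g(\alpha'+s^2)$, so $\mathcal L^*\le\alpha$. Since $y^2-\alpha'-s^2\ge3\varepsilon/4$, inequality (12) gives

$$g(y^2)-144\mathcal L^*\ge3\varepsilon/16.$$

Condition (13) holds with $w_j=s^2$. By (9),

$$y^2\,\mathbb E\Delta\le24\,\varepsilon\cdot\frac{n\varepsilon\mu^2}{ds^2}.$$

Now $\mu^2\le\min(\varepsilon,\varepsilon^2/\alpha')=4\varepsilon s^2/\alpha'$. The two terms of (2) give, respectively,

$$n\varepsilon\mu^2\le4c_1^2\,ps^2,\qquad n\varepsilon\mu^2\le\min(n\varepsilon^2,\ n\varepsilon^3/\alpha')\le4c_1^2.$$

For small $c_1$ it follows that $y^2\mathbb E\Delta\le\varepsilon/16$. By (14), the excess risk is at least $c\varepsilon$.

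**Step 4: The realizable family.** Set $y=\mu$. The coefficients

$$c_t=1,\qquad\beta_t=\xi,\qquad\gamma_{t,(l,r)}=\xi_{(k,r)}\,\nu_1/a_{(k,r),l}$$

lie in $[-1,1]$ and solve (1) exactly. So $\mathcal L^*=0$.

Put $s^2=K\nu_1^2/d$, which is of order $\sqrt K/n$. The sample-size condition ensures $K\nu_1\le1$ and $s^2\le1/(T^2d)$.

Let $w^0_j$ be the quantity of Lemma D.3 for $a_j$. Each residue modulo $K$ occurs at least $T/(2K)$ times. The second term of (11) therefore has posterior mean at least

$$\tfrac12s^2\,\overline{w^0\min\nolimits_t\beta_t^2}.$$

For each cell $j$,

$$\max_t\beta_{t,j}^2\le2\min_t\beta_{t,j}^2+2T\sum_{t<T-1}(\beta_{t+1,j}-\beta_{t,j})^2.$$

Adding the first term of (11) and using $w_j^0\le1$, we obtain (13) with $w_j=s^2w^0_j/4$.

The variables $\hat\xi_j$ and $w^0_j$ are independent. By (9) and Lemma D.3, $\mathbb E\Delta\le Cn\mu^4/(ds^2)$. Choose $\mu^2=c_1\sqrt{ds^2/n}$ with $c_1$ small, so that $\mathbb E\Delta\le1/8$ and $\mu\le1/(2T)$. Then (12) and (14) give

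$$144\,\mathbb E\mathcal L(\hat h)\ge\mu^2/8\ge c\sqrt p\,(T\wedge p)^{1/4}/n.$$

**Step 5: Arbitrary estimators when $T=1$.** Expand any $h_0(J,\omega^1,\omega^2,\omega^3)$ in monomials of the three signs. Terms of degree zero, two or three have zero moment against every feature in the table. The coefficient of $\omega^1$ enters only through its average over $J$. So every function has the same risk as a known element of the span. ∎

*Remark D.4 (Strictly positive definite kernels).* Mixing in a small multiple $\eta$ of the delta kernel makes each $k_t$ strictly positive definite on its finite on-regime support. Every risk remains at least $1-\eta$ times its old value. The approximation error stays zero in (R) and rises by at most $4\eta$ in (M). The bounds therefore persist.

### D.3 Proof of Proposition D.2

In both parts $Z=\sigma$ is a fair sign, $Y=y\sigma$, and the kernel is the delta kernel. Thus

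$$2\mathcal L(h)=(\mathbb Eh)^2+(y-\mathbb E[h\sigma])^2.$$

Set $\mu^2=p/(400n)$ and $y=\mu+\sqrt\alpha/40\le1/10$. It suffices to show that the excess risk is at least $cy\mu$. Both constructions have $2\mathcal L^*=(y-\mu)^2\le\alpha$.

**Part (a).** Let $J$ be uniform on $\lfloor p\rfloor$ cells, and let $\omega=\sigma\chi$, where $\chi$ has mean $\mu\xi_J$. Take $W=(J,\omega)$ and $\mathcal H=\{\beta_J\omega:|\beta_j|\le1\}$.

Under the uniform prior on $\xi$, apply (9) conditionally on the cell counts. This gives $\mathbb E|\hat\xi_j|\le1/4$. Every estimator with values in $\mathcal H$ therefore has $\mathbb E\,\overline{\xi\hat\beta}\le1/4$. Twice its excess risk is at least

$$(y-\mu/4)^2-(y-\mu)^2\ge y\mu/2.$$

**Part (b).** Let $k=\lceil9y/\mu\rceil$ and $K=\lceil e^{p/8}\rceil$. Let $W$ consist of independent fair signs $\omega_{b,j}$ for $b\le k$ and $j\le K$. Take $\mathcal H$ to be the set of these coordinates. Its Rademacher complexity is at most $\sqrt{2\log(kK)/n}\le\sqrt{p/n}$.

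Draw independent uniform indices $j_1,\dots,j_k$, and consider these mixtures of laws:

- under $P_b$, $\ \mathbb E[\sigma\mid W]=\mu\,\omega_{b,j_b}$;
- under $P_*$, $\ \mathbb E[\sigma\mid W]=\mu\sum_b\omega_{b,j_b}$, which is valid because $k\mu\le1$.

Compare the joint laws of $(j_b,\text{data})$. Let $R$ count the coincidences between two independent draws of the other $k-1$ indices. Then

$$1+\chi^2(P_*\|P_b)=\mathbb E\Big(1+\frac{\mu^2R}{1-\mu^2}\Big)^n\le\big(1+e^{2n\mu^2}/K\big)^k\le1+\mu^2/4,$$

where the last step uses $p\ge C\log n$.

Put $X_b=\mu\,\mathbb E_W[\hat h\,\omega_{b,j_b}]$. The moment $\mathbb E[\hat h\sigma]$ equals $X_b$ under $P_b$ and $\sum_bX_b$ under $P_*$.

Suppose the excess risk were at most $y\mu/8$ under every law. The mean squared distance from this moment to $y$ would then be at most $y^2-\frac34y\mu$ under each mixture. This forces

$$\mathbb E_bX_b\ge3\mu/8,\qquad\mathbb E_bX_b^2\le4y^2,\qquad\mathbb E_*\sum_bX_b\le2y.$$

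The $\chi^2$ bound gives $\mathbb E_*X_b\ge3\mu/8-y\mu\ge\mu/4$. Summing over $b$ yields $9y/4\le2y$, a contradiction. ∎

## E RELATED WORK

**Maximum moment restriction.** The loss comes from Muandet et al. (2020), and Mastouri et al. (2021) and Kompa et al. (2022) applied it to bridge functions. The joint objective and the per-stage complexity condition are from Neural-PCI. The closest earlier bound for our loss is that of Pires & Szepesvári (2012). They prove oracle inequalities for $\|B\beta-b\|$ with a remainder proportional to the operator-norm error in $B$. Theorem B.1 extends their argument, and that of Kallus et al. (2021), to $T$ stages. Theorems C.1 and D.1 are the main new results.

**Nested moment equations.** Meza & Singh (2025) give mean-square rates for two stages under source conditions. Miao et al. (2022) treat general horizons under closedness and ill-posedness conditions. They study stronger metrics under stronger assumptions. The telescoping identity in Corollary C.2 is the usual double-robustness identity (Ying et al., 2023), and Kallus et al. (2021) use it in this way for one period.

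**Detection thresholds.** The scale $\sqrt p/n$ is familiar from signal detection (Ingster & Suslina, 2003), estimating learnability (Kong & Valiant, 2018), and many weak instruments (Mikusheva & Sun, 2022). Those works test a hypothesis or estimate a scalar. Here the output is a sequence of functions that must meet infinitely many moment conditions.

**Stochastic approximation.** Recursion (3) is stochastic gradient descent–ascent, related to gradient temporal-difference learning (Sutton et al., 2008). Neu & Okolo (2024) analyze bilinear problems with multiplicative noise. Tracking the covariance of the iterates follows Bach & Moulines (2013), and the square-root preconditioner resembles AdaGrad (Duchi et al., 2011). Lemma C.4 is a form of data processing for a quantum $\chi^2$-divergence (Temme et al., 2010).

## F LIMITATIONS

Theorem C.1 requires linear or kernel heads and does not cover an encoder trained on the same sample. Proposition D.2(b) shows that some structure beyond Rademacher complexity is necessary. The guarantee is in expectation, and tuning uses an upper bound on the approximation error.

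The upper and lower bounds can differ by a factor $(T\wedge p)^{1/4}$ when $\alpha<T/n$. For $T>1$, the lower bound concerns estimators with linear heads. The minimax model imposes neither overlap nor, when $\alpha>0$, the existence of an exact bridge.

Finally, $\mathcal L$ is a weak metric. We make no claim about the $L^2$ error of the bridges, and we do not use the conversion in Remark G.3 of Neural-PCI. The norms $\|q_t\|$ in Corollary C.2 may grow exponentially with $t$.
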